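# A Short Proof of the Tracking Bound for Quadratic Programs with Asynchronous Objective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behrendt, Bell, and Hale bounded the cost error of agents that sample a time-varying quadratic program asynchronously. Their bound contains an unspecified constant $\nu_{\mathcal X}\in(0,1)$. We prove their inequality, unchanged, for an explicit range of this constant, using one volume estimate and no convergence analysis. The restriction is necessary: the inequality is false if $\nu_{\mathcal X}$ is arbitrary or depends only on the constraint set. We also give a corrected inequality for every $\nu_{\mathcal X}$, and a separate tracking bound whose residual error vanishes with the age of the samples.

## I. Introduction

Networks in robotics, power systems, and signal processing often need to follow the minimizer of a changing objective [2]. Agents that measure this objective at different times work with inconsistent data. Behrendt, Bell, and Hale [1] studied this effect for block coordinate descent on strongly convex quadratic programs (QPs). Their main result, [1, Theorem 3], bounds the cost error by a geometric transient plus a residual $\mathcal E$ built from $L^2$ distances between objectives. Its derivation uses twenty lemmas, most of which concern convergence on a possibly nonconvex aggregate problem.

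The statement needs one qualification. The residual contains a constant $\nu_{\mathcal X}$, which [1] specifies only as an element of $(0,1)$. The proof in [1] applies a bound on a *distance between minimizers* to a *difference of costs*, and these quantities scale differently. As a result, the theorem can hold in general only if $\nu_{\mathcal X}$ depends on the scale of the objective.

Our contributions are the following.

- We prove the inequality of [1, Theorem 3] for every problem, schedule, and stepsize allowed there, with an explicit range of $\nu_{\mathcal X}$. For all other values it holds with an explicit factor in front of $\mathcal E$. The transient term is never needed (Theorem 1).
- We give counterexamples to the unrestricted statement. They show that our factor cannot be uniformly improved by more than a constant depending on the dimension (Theorem 2).
- As a complement, we show that the iterates approach the true minimizer geometrically, up to a distance proportional to the age of the samples (Theorem 3). This is not used in Theorem 1.

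The analysis in [1] combines the asynchronous model of [3], Tseng's rate analysis [4], the Luo–Tseng error bound [5], and a perturbation result of Nozari, Tallapragada, and Cortés [6]. Related error-bound analyses appear in [8], [10], and [11]. We know of no other proof or correction of [1, Theorem 3].

We invoke no result from these works, but we use several known ideas. Bounding an $L^2$ norm below by integrating near a point where the function is large is classical. It underlies [6] and Nikol'skii-type inequalities [7]. Our observation is that it applies directly to the cost error. Theorem 3 follows the two-inequality scheme of [4]. It takes the delay estimate and the use of each agent's last update from Zhou et al. [8], and it uses a Lyapunov function of the kind found in [9].

Section II gives the problems, Section III gives the algorithm, Section IV contains the results, and Section V concludes.

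**Notation.** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The unit ball in $\mathbb R^n$ has volume $\omega_n=2\pi^{n/2}/(n\Gamma(n/2))$. The constraint set $\mathcal X$ has diameter $d$ and inradius $r_{\mathcal X}$, and $L^2$ norms are taken over $\mathcal X$. A superscript $[i]$ selects the $i$th block of rows.

## II. Problem Formulation

There are $N$ agents, and agent $i$ controls the block $x_i$ of $x\in\mathbb R^n$. Let $t_0<\dots<t_T$ be the times at which some agent samples the objective. Let $\theta_i(t_z)\le t_z$ be the time of agent $i$'s most recent sample.

**Problem 1.** Track the minimizer $x^*(t_z)$ and minimum value $f^*(t_z)$ over $\mathcal X$ of
$$f(x;t_z)=\tfrac12x^TQ(t_z)x+b(t_z)^Tx .$$

Stacking the blocks $Q^{[i]}(\theta_i(t_z))$ and $b^{[i]}(\theta_i(t_z))$ gives a matrix $\hat Q_z$ and a vector $\hat b_z$.

**Problem 2 (Aggregate problem).** Minimize over $\mathcal X$ the function
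$$g(x;t_z)=\tfrac12x^T\hat Q_zx+\hat b_z^Tx .$$

The matrix $\hat Q_z$ need not be symmetric, and $g$ need not be convex. The factor $\frac12$ matches the update law of [1], although the problem statements there omit it. Theorems 1 and 2 hold under either convention. Adding a common constant to $f$ and $g$ is also allowed.

The next two assumptions collect [1, Assumptions 1–6]. The fifth of those, bounded motion of stationary points, is automatic by compactness.

**Assumption 1.** For some $\xi>0$ and all $t$, we have $Q(t)=Q(t)^T\succeq\xi I$. Also $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with each $\mathcal X_i$ a nonempty compact polyhedron.

**Assumption 2.** The maps $Q^{[i]}(\cdot)$ and $b^{[i]}(\cdot)$ are Lipschitz with constants $L_Q^{[i]}$ and $L_b^{[i]}$. The gaps between each agent's samples are bounded, and $g\ge0$ on $\mathcal X$.

As in [1], we take $r_{\mathcal X}>0$ and fix positive constants such that, on $\mathcal X$,
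$$\|\nabla f\|\le\bar u,\qquad \|\nabla g\|\le\bar u,\qquad \nabla^2f\succeq\varphi I,\qquad \|\nabla^2g(\cdot;t_z)\|\le L_z,\qquad g(\cdot;t_z)\le M_{g,z}.$$

## III. Asynchronous Update Law

Agent $i$ computes at the iterations in a set $\mathcal K^i$. The network state is $x(k)=(x_1(k),\dots,x_N(k))$, with $x(0)\in\mathcal X$. Agent $i$ holds the delayed copy
$$x^i(k)=\big(x_1(\tau^i_1(k)),\dots,x_N(\tau^i_N(k))\big),\qquad \tau_i^i(k)=k .$$
The remaining assumptions of [1] are as follows.

**Assumption 3.** The data $(\hat Q_z,\hat b_z)$ are used for $\kappa_z>0$ iterations, ending at $\eta_z=\kappa_0+\dots+\kappa_z$. For some $B\in\mathbb N$, each $\mathcal K^i$ meets every set of $B$ consecutive iterations, and $\max\{0,k-B+1\}\le\tau^i_j(k)\le k$.

**Algorithm 1.** While the data $(\hat Q_z,\hat b_z)$ are in use, set
$$x_i(k+1)=\begin{cases}\Pi_{\mathcal X_i}\big[x_i(k)-\gamma_z\big(\hat Q_z^{[i]}x^i(k)+\hat b_z^{[i]}\big)\big],&k\in\mathcal K^i,\\ x_i(k),&k\notin\mathcal K^i,\end{cases}$$
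where $\Pi$ is the Euclidean projection. In particular, $x(k)\in\mathcal X$ for all $k$.

## IV. Convergence of Algorithm 1

### A. The Bound to Be Proved

Following [1], let $h(x;t_z)=\frac12\|x\|^2+M_{g,z}$ and $\nu_{\mathcal X}\in(0,1)$, and define
$$K_1=\frac{\varphi^2\omega_n\nu_{\mathcal X}}{2^{n+4}}\Big(\frac{r_{\mathcal X}}{d}\Big)^n,\qquad K_2=\max_z\max\big\{\|(f-g)(\cdot;t_z)\|_{L^2}^2,\ \|(f-h)(\cdot;t_z)\|_{L^2}^2\big\},$$
$$\mathcal E=\Big(\frac{4\bar u}{\varphi}\Big)^{\frac n{2n+4}}\Big(\frac{K_2}{K_1}\Big)^{\frac1{2n+4}} .$$

Suppose that $\kappa_z=\hat k_z+r_zB$, where $\hat k_z$ is a burn-in time and $r_z\ge0$ is an integer, and that $\gamma_z\in(0,\gamma_{\max,z})$. Then [1, Theorem 3] asserts
$$|g(x(\eta_z);t_z)-f^*(t_z)|\le a_z\rho_z^{\,r_z-1}+\mathcal E. \tag{1}$$

The formulas for $a_z$, $\rho_z$, and $\gamma_{\max,z}$ are in [1, Section IV-B]. We need only the following properties, which can be read from those formulas.

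- **(P1)** We have $a_z>0$ and $0<\rho_z<1$. None of $a_z$, $\rho_z$, $\gamma_{\max,z}$ depends on $r_z$.
- **(P2)** All sufficiently small stepsizes are allowed, and every allowed stepsize satisfies $\gamma_zL_zB(3N+1)<2$.

### B. Relating Problems 1 and 2

Let $\delta=\min_{y\in\mathcal X}\|y\|$ and define
$$\ell=d+\delta+\frac{\delta^2}{2r_{\mathcal X}},\qquad \nu_0=\frac14\Big(\frac d\ell\Big)^{2n+2},\qquad \Lambda=\Big(\frac{\nu_{\mathcal X}}{\nu_0}\Big)^{\frac1{2n+4}}\sqrt{\frac{\varphi\bar ud}{2}} .$$
The constants $\ell$ and $\nu_0$ depend only on $\mathcal X$. If $0\in\mathcal X$, then $\ell=d$ and $\nu_0=\frac14$.

**Theorem 1.** *Let Assumption 1 hold. For every $z$ and every $x\in\mathcal X$,*
$$|g(x;t_z)-f^*(t_z)|\le\Lambda\,\mathcal E. \tag{2}$$
*In particular, under the hypotheses of [1, Theorem 3], inequality (1) holds for every $\nu_{\mathcal X}\in(0,1)$ with*
$$\nu_{\mathcal X}\le\nu_0\Big(\frac{2}{\varphi\bar ud}\Big)^{n+2}. \tag{3}$$

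*Proof.* Suppress $t_z$ and let $e=|g(x)-f^*|$.

We first show that $e\le2\bar u\ell$. The quadratic $\chi=f-g$ vanishes at the origin and has $\|\nabla\chi\|\le2\bar u$ on $\mathcal X$. Comparing its gradients at antipodal points of an inscribed ball gives $\|\nabla^2\chi\|\le2\bar u/r_{\mathcal X}$. Choose $y_0\in\mathcal X$ with $\|y_0\|=\delta$. Expanding $\chi(0)=0$ about $y_0$ gives $|\chi(y_0)|\le2\bar u\delta+\bar u\delta^2/r_{\mathcal X}$. Hence
$$e\le|g(x)-g(y_0)|+|\chi(y_0)|+|f(y_0)-f(x^*)|\le2\bar u\ell .$$

Now put $\sigma=e/(2\bar u\ell)\in[0,1]$, so that $\bar u\sigma d\le e/2$. There are two cases.

- If $g(x)\le f^*$, then every $y\in x+\sigma(\mathcal X-x)$ satisfies
$$f(y)-g(y)\ge f^*-g(x)-\bar u\sigma d\ge e/2 .$$
- If $g(x)>f^*$, we use $h\ge M_{g,z}\ge g(x)$. Every $y\in x^*+\sigma(\mathcal X-x^*)$ then satisfies
$$h(y)-f(y)\ge g(x)-f^*-\bar u\sigma d\ge e/2 .$$

Both sets lie in $\mathcal X$ by convexity, and both have volume at least $\omega_n(\sigma r_{\mathcal X})^n$. Thus $K_2\ge\frac14e^2\omega_n(\sigma r_{\mathcal X})^n$. Substituting this into $\mathcal E$ and then using $e\ge e^2/(2\bar u\ell)$ gives
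$$\mathcal E^{2n+4}\ge\frac4{\nu_{\mathcal X}}\Big(\frac{4d}{\ell}\Big)^n\Big(\frac e\varphi\Big)^{n+2}\ge\frac4{\nu_{\mathcal X}}\Big(\frac{4d}{\ell}\Big)^n\Big(\frac{e^2}{2\varphi\bar u\ell}\Big)^{n+2}=\Big(\frac e\Lambda\Big)^{2n+4}.$$
This is (2). Condition (3) says that $\Lambda\le1$, so (1) follows from $x(\eta_z)\in\mathcal X$ and $a_z\rho_z^{r_z-1}>0$. ∎

**Remark 1.** Condition (3) excludes no problem instance, since it only specifies the constant left open in [1]. If a purely geometric constant is wanted, take $\nu_{\mathcal X}=\nu_0$. Strong convexity gives $\varphi d\le2\bar u$, so $\Lambda\le\bar u$. Then (1) holds with $\bar u\mathcal E$ in place of $\mathcal E$. The extra factor is the Lipschitz constant that converts distances into costs.

### C. Necessity of the Restriction

**Theorem 2.** *Let $n\ge2$, $\mathcal X=[1,2]^n$, and $\nu_{\mathcal X}\in(0,1)$. There are instances satisfying all hypotheses of [1, Theorem 3], with $\Lambda$ arbitrarily large, such that for every $r_1$,*
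$$|g(x(\eta_1);t_1)-f^*(t_1)|\ge\Lambda\mathcal E/C_n ,$$
*where $C_n$ depends only on $n$. On these instances, (1) is false whenever $\Lambda>C_n$ and $r_1$ is large enough.*

*Proof.* Take $N=n$, $B=1$, $c\ge1$, and $f(x;t)=c(1+t)\|x\|^2$ for $t\in[0,1]$. All agents sample at $t_0=0$, and all except agent $n$ sample at $t_1=1$. Then
$$g(x;t_0)=f(x;t_0)=c\|x\|^2,\qquad f(x;t_1)=2c\|x\|^2,\qquad g(x;t_1)=2c\|x\|^2-cx_n^2 .$$
Assumptions 1–3 hold, and we may take $\varphi=1$, $\bar u=8c\sqrt n$, and $M_{g,z}=\max_{\mathcal X}g(\cdot;t_z)\le8cn$. These choices also give $\|\nabla h\|\le\bar u$ and $\nabla^2h\succeq\varphi I$, as the proof in [1] requires.

Start at $x(0)=(1,\dots,1)$, the unique constrained stationary point of each of these objectives. For every stepsize the iterates remain there, so no burn-in is needed, and
$$|g(x(\eta_1);t_1)-f^*(t_1)|=c .$$

On $\mathcal X$, which has volume one, the functions $f,g,h$ take values in $[0,10cn]$. Hence $K_2\le100n^2c^2$. For constants $C_n'$ and $C_n''$ depending only on $n$, it follows that
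$$0<\mathcal E\le C_n'\,\nu_{\mathcal X}^{-1/(2n+4)}\sqrt c,\qquad \Lambda=C_n''\,\nu_{\mathcal X}^{1/(2n+4)}\sqrt c .$$
So $\Lambda\mathcal E\le C_nc$ with $C_n=C_n'C_n''$, and $\Lambda\to\infty$ as $c\to\infty$.

If $\Lambda>C_n$, then $c>\mathcal E$. Fix $r_0$ and allowed stepsizes, which exist by (P2). By (P1), $a_1\rho_1^{r_1-1}\to0$ as $r_1\to\infty$, so (1) fails. ∎

For example, $n=2$, $\nu_{\mathcal X}=\frac14$, and $c=200$ give an error of $200$, while $\mathcal E<175$.

### D. Tracking the Minimizer

Theorem 1 applies to every feasible point, so (1) under (3) says nothing about the progress of Algorithm 1. Moreover, $\mathcal E$ stays positive under synchronous sampling, because $h-g\ge\frac12\|x\|^2$. The next result supplies the missing information by viewing Algorithm 1 as an inexact gradient method for $f$.

Let $R=\max_{x\in\mathcal X}\|x\|$ and define
$$\varepsilon_z=\sqrt N\Big((R+d)\|Q(t_z)-\hat Q_z\|+\|b(t_z)-\hat b_z\|\Big),$$
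$$A_z=\bar ud+\sqrt NL_zd^2,\qquad q_z=\Big(1+\frac{\gamma_z\xi}{16}\Big)^{-1}.$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $0<\gamma_z\le1/(2\sqrt NL_zB)$. For every integer $m\ge0$ with $mB<\kappa_z$,*
$$\frac\xi2\|x(\eta_z)-x^*(t_z)\|^2\le f(x(\eta_z);t_z)-f^*(t_z)\le A_zq_z^m+\frac{67B}{\xi}\varepsilon_z^2, \tag{4}$$
$$|g(x(\eta_z);t_z)-f^*(t_z)|\le A_zq_z^m+\frac{67B}{\xi}\varepsilon_z^2+R\varepsilon_z. \tag{5}$$

*Proof.* See the Appendix. ∎

Since $3N+1\ge4\sqrt N$, property (P2) shows that every stepsize allowed in [1] is covered. When $r_z\ge1$, we may take $m=r_z-1$. Then (5) has the form of (1), with different constants and no burn-in requirement.

**Corollary 1.** *If Assumption 2 also holds, then (4) and (5) hold with*
$$\varepsilon_z\le\sqrt N\sum_{i=1}^N\big((R+d)L_Q^{[i]}+L_b^{[i]}\big)\big(t_z-\theta_i(t_z)\big).$$
*In particular, synchronous sampling gives $|g(x(\eta_z);t_z)-f^*(t_z)|\le A_zq_z^m$.*

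*Proof.* Bound each norm in $\varepsilon_z$ by the sum of the norms of its row blocks, and apply the Lipschitz bounds. Under synchronous sampling, $\theta_i(t_z)=t_z$ for all $i$. ∎

## V. Conclusion

Once its free constant is specified, the main bound of [1] follows from one volume estimate. Without a restriction on that constant, the bound is false and needs a factor such as $\Lambda$. Tracking of the true minimizer follows from strong convexity of the original objective. Neither argument requires studying the stationary points of the aggregate problem.

## Appendix: Proof of Theorem 3

Suppress $z$ and $t_z$. Put $H=\sqrt NL$, so that $\gamma HB\le\frac12$. Write $s(k)=x(k+1)-x(k)$ and $v_i(x)=\hat Q^{[i]}x+\hat b^{[i]}$.

### A. Basic Estimates

The matrix $Q-\nabla^2g$ is the symmetric part of $Q-\hat Q$, so $\|Q\|\le L+\|Q-\hat Q\|$. For $x,y\in\mathcal X$, the vector
$$\nabla f(y)-(\hat Qx+\hat b)=Q(y-x)+(Q-\hat Q)x+b-\hat b$$
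therefore has norm at most $L\|y-x\|+\varepsilon/\sqrt N$. Applying this to each block gives, for $y,y^1,\dots,y^N\in\mathcal X$,
$$\big\|\nabla f(y)-(v_i(y^i))_{i\in[N]}\big\|\le\varepsilon+H\max_i\|y-y^i\|. \tag{6}$$
The optimality condition for the projection gives, for $k\in\mathcal K^i$ and $y_i\in\mathcal X_i$,
$$\big(v_i(x^i(k))+s_i(k)/\gamma\big)^T\big(x_i(k+1)-y_i\big)\le0. \tag{7}$$

For $0\le j\le m$, let $k_j=\eta-(m-j)B$ and $e_j=f(x(k_j))-f^*$. For $j\ge1$, let $I_j=\{k_{j-1},\dots,k_j-1\}$ and
$$p_j=\sum_{k\in I_j}\|s(k)\|,\qquad u_j=\frac1\gamma\Big(\sum_{k\in I_j}\|s(k)\|^2\Big)^{1/2}.$$
All updates in these windows use the current data, because $mB<\kappa$. Set $p_0=d$ and $u_0=2\sqrt BHd$. Cauchy–Schwarz and $\gamma HB\le\frac12$ give
$$p_j\le\gamma\sqrt B\,u_j\quad(j\ge1),\qquad Hp_j\le\frac{u_j}{2\sqrt B}\quad(j\ge0). \tag{8}$$

For $k\in I_j$ and $k\le k'\le k_j$, we have
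$$\|x(k')-x^i(k)\|\le p_{j-1}+\sum_{\tau=k_{j-1}}^{k'-1}\|s(\tau)\|. \tag{9}$$
Indeed, $x(k')-x^i(k)$ is a sum of steps $s(\tau)$ with $k-B<\tau<k'$, each with some blocks set to zero. If $j\ge2$, the terms with $\tau<k_{j-1}$ have $\tau\in I_{j-1}$. If $j=1$, those terms sum to a difference of two points of the product set $\mathcal X$, which has norm at most $p_0$.

### B. Descent over One Window

Let $y(k)=x(k)+\frac12s(k)\in\mathcal X$. Since $f$ is quadratic,
$$f(x(k+1))-f(x(k))=\nabla f(y(k))^Ts(k).$$
Taking $y_i=x_i(k)$ in (7) gives $v_i(x^i(k))^Ts_i(k)\le-\|s_i(k)\|^2/\gamma$, which also holds trivially for $k\notin\mathcal K^i$. Hence, by (6) and (9), for $k\in I_j$,
$$f(x(k+1))-f(x(k))\le-\frac{\|s(k)\|^2}\gamma+\|s(k)\|\Big(\varepsilon+Hp_{j-1}+H\sum_{\tau=k_{j-1}}^{k-1}\|s(\tau)\|+\frac H2\|s(k)\|\Big).$$
Summing over $I_j$ and using (8) gives
$$\begin{aligned}e_j-e_{j-1}&\le-\gamma u_j^2+p_j\big(\varepsilon+Hp_{j-1}+\tfrac12Hp_j\big)\\&\le\gamma\big(-\tfrac34u_j^2+\tfrac12u_ju_{j-1}+\sqrt B\,\varepsilon u_j\big)\\&\le\gamma\big(-\tfrac7{16}u_j^2+\tfrac14u_{j-1}^2+4B\varepsilon^2\big).\end{aligned}\tag{10}$$
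The last line uses $2u_ju_{j-1}\le u_j^2+u_{j-1}^2$ and $\sqrt B\varepsilon u_j\le\frac1{16}u_j^2+4B\varepsilon^2$.

### C. The Gap at the End of a Window

Let $k^i$ be agent $i$'s last update in $I_j$, and let $w$ have blocks $w_i=v_i(x^i(k^i))+s_i(k^i)/\gamma$. Write $x=x(k_j)$. Since $x_i=x_i(k^i+1)$, inequality (7) gives $w^T(x-x^*)\le0$. Strong convexity then yields
$$e_j\le(\nabla f(x)-w)^T(x-x^*)-\frac\xi2\|x-x^*\|^2\le\frac{\|\nabla f(x)-w\|^2}{2\xi}.$$
By (6), (9), and (8),
$$\|\nabla f(x)-w\|\le u_j+\varepsilon+H(p_j+p_{j-1})\le\tfrac32u_j+\tfrac12u_{j-1}+\varepsilon .$$
Cauchy–Schwarz and $\frac9{16}+\frac14+\frac16<1$ now give
$$2\xi e_j\le4u_j^2+u_{j-1}^2+6\varepsilon^2. \tag{11}$$

### D. Contraction

Adding $\gamma/32$ times (11) to (10) gives
$$\Big(1+\frac{\gamma\xi}{16}\Big)e_j+\frac{10}{32}\gamma u_j^2\le e_{j-1}+\frac9{32}\gamma u_{j-1}^2+\frac{67}{16}\gamma B\varepsilon^2 .$$
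Each diagonal entry of $\nabla^2g$ is a diagonal entry of some $Q(t)$, so $\xi\le L$. Hence $1+\gamma\xi/16\le33/32<10/9$, and $V_j=e_j+\frac9{32}\gamma u_j^2$ satisfies
$$V_j\le q\Big(V_{j-1}+\frac{67}{16}\gamma B\varepsilon^2\Big).$$

We have $V_0\le\bar ud+\frac9{16}Hd^2\le A$ and $\sum_{j\ge1}q^j=16/(\gamma\xi)$. Therefore
$$e_m\le V_m\le Aq^m+\frac{67B}{\xi}\varepsilon^2 .$$
This is the second inequality in (4). The first follows from strong convexity and the optimality of $x^*$. Finally, on $\mathcal X$,
$$|f-g|\le\tfrac12R^2\|Q-\hat Q\|+R\|b-\hat b\|\le R\varepsilon,$$
which gives (5). ∎
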